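\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KV}{\hat\theta_{2p}}
\newcommand{\est}{\hat\eta_{2p}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Matching bounds for single-pass Schatten norm estimation of numerically low-rank matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how accurately $\|A\|_{2p}^{2p}$, for a positive integer $p$, can be estimated from one batch of matrix-vector products with $A$ and $A^T$. The error is governed by an explicit function $\calV_r$ of the singular values. We construct an unbiased estimator that has variance at most $\calV_r$ and uses $\calO(p^2r)$ products. Conversely, for every spectrum, any algorithm that uses $r/C$ products has mean squared error at least $\calV_r/48$ on some matrix with that spectrum or a nearby one, padded with sufficiently many zeros. For fixed $p$, the variance bound of Chu and Cortinovis for the Kong--Valiant estimator is optimal in this sense as long as the sketch size is below a constant fraction of the stable rank. For larger sketches it can be far from optimal: over matrices with $\sigma_i\le i^{-\alpha}$ and $\alpha>1/2$, the best worst-case mean squared error with $k$ products is of order $k^{-1-2\alpha}$ rather than $k^{-1}$.
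\end{abstract}

\section{Introduction}

Let $A\in\R^{m\times n}$ have singular values $\sigma_1\ge\sigma_2\ge\cdots$, and let $p$ be a positive integer. We are concerned with estimating
\[
\|A\|_{2p}^{2p}=\sum_i\sigma_i^{2p}=\tr\big((A^TA)^p\big)
\]
when $A$ can be accessed only once, through a small number of matrix-vector products.

Following Li, Nguyen, and Woodruff~\cite{LNW}, Kong and Valiant~\cite{KV} gave an unbiased estimator $\KV$ that is computed from a sketch $A\Omega$ with $k$ columns. Chu and Cortinovis~\cite{CC} analyzed it for Gaussian $\Omega$, with numerically low-rank matrices in mind. They proved a variance bound that depends only on the singular values, together with the expansion
\begin{equation}\label{eq:CC}
\var(\KV)=\frac{2p^2}{k}\|A\|_{4p}^{4p}+\calO(k^{-2}).
\end{equation}
An exact expression for the variance appears in~\cite{Horesh}. In~\eqref{eq:CC}, singular value decay does not improve the rate $1/k$. In fact, the leading term of the relative variance is largest when $A$ has rank one. We ask how much better any method can do without a second pass over the matrix.

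If only products with $A$ are allowed and $A$ is a large unstructured matrix, the rate $1/k$ cannot be beaten, even in rank one~\cite{HHT}. We therefore consider the model of single-pass low-rank approximation~\cite{CW,TYUC,Nakatsukasa}. A \emph{single-pass algorithm} draws test matrices $\Omega$ and $\Psi$ from an arbitrary joint distribution that does not depend on the entries of $A$. It then returns a possibly randomized function of $\Omega$, $\Psi$, $A\Omega$, and $A^T\Psi$. Its cost is the total number of columns of $\Omega$ and $\Psi$. This model includes $\KV$. For symmetric $A$, it amounts to taking one sketch and keeping the test matrix.

The closest earlier work in this model concerns $p=1$. Chen, Halikias, Musco, and Persson~\cite{CHMP} give non-adaptive unbiased estimators of $\|A\|_F^2$. One of these is built on the generalized Nystr\"om approximation and has a variance bound that improves with singular value decay. Non-adaptive variance reduction for the trace was developed in~\cite{Hutchpp,JPWZ}, and a single-pass estimator for traces of operator monotone functions is given in~\cite{FlexTrace}. Lazzarino, Al Daas, and Nakatsukasa~\cite{LAN} use perturbation theory to explain the accuracy of the leading singular values of the generalized Nystr\"om approximation. The lower bounds for sketching Schatten norms and eigenvalues in~\cite{LNW,LW,SW,Yang} are worst-case statements, and do not describe the error attainable for a prescribed spectrum.

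\paragraph{Contributions.}
Let $A_r$ be a best rank-$r$ approximation of $A$, and define
\[
\tau_r^2=\frac{\|A-A_r\|_F^2}{r},\qquad \beta_r^4=\frac{\|A-A_r\|_4^4}{r},
\]
\begin{equation}\label{eq:V}
\calV_r(A)=\frac1r\sum_i\sigma_i^{4p-2}\min\{\sigma_i^2,\tau_r^2\}+\beta_r^{4p}.
\end{equation}
The sum in~\eqref{eq:V} is the sum $\|A\|_{4p}^{4p}$ from~\eqref{eq:CC}, with one factor $\sigma_i^2$ in each term capped at the level $\tau_r^2$ of the tail. We show that this cap is the full benefit that a single pass can draw from singular value decay.

Our main result, Theorem~\ref{thm:lower}, is a lower bound that applies to every spectrum. With $r/C$ products, every single-pass algorithm has mean squared error at least $\calV_r/48$ on some matrix with the given spectrum or a nearby one. The algorithm may be biased, the constants are absolute, and the matrix size must be large compared with the rank. Theorem~\ref{thm:upper} is the matching upper bound: Algorithm~\ref{alg:main} is unbiased and attains variance $\calV_r$ with $\calO(p^2r)$ products, for every matrix. For fixed $p$, we deduce that the bound of~\cite{CC} is optimal in the same sense up to a sketch size proportional to the stable rank. We also obtain the optimal worst-case rates under algebraic decay.

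\begin{algorithm}
\caption{Single-pass estimator for $\|A\|_{2p}^{2p}$}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE Products with $A\in\R^{m\times n}$ and $A^T$, and positive integers $p,r,s$. All test matrices are independent standard Gaussian, and are applied in one batch.
\ENSURE Unbiased estimator $\est$ of $\|A\|_{2p}^{2p}$
\FOR{$h=1,\dots,p$}
\FOR{$i=1,2$}
\STATE Draw $\Omega\in\R^{n\times(2r+2)}$ and $\Phi\in\R^{m\times(4r+5)}$.
\STATE Let $Q$ be an orthonormal basis of the range of $A\Omega$.
\STATE Set $B_i=Q(\Phi^TQ)^\dagger\Phi^TA$.
\ENDFOR
\STATE Draw $\Psi\in\R^{m\times s}$.
\STATE Set $S_h=B_1^TB_2+\frac1s\big(A^T\Psi\Psi^TA-B_1^T\Psi\Psi^TB_2\big)$.
\ENDFOR
\STATE Return $\est=\tr(S_1S_2\cdots S_p)$.
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:main} combines two known ideas. It multiplies independent unbiased sketches, as in~\cite{LNW,BCKLWY}, and it uses generalized Nystr\"om approximations as a control variate, as in~\cite{Hutchpp,CHMP}. Taking two independent approximations $B_1$ and $B_2$ lets us control the error of $S_h$ in every direction, which is what the product requires.

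\paragraph{Outline.}
Section~\ref{sec:notation} fixes the notation and collects the facts that we quote. Section~\ref{sec:bounds} states and proves the bounds. Section~\ref{sec:examples} evaluates them for the types of spectra tested in~\cite{CC}, and Section~\ref{sec:discussion} discusses their scope.

\section{Notations and review of Gaussian matrices}\label{sec:notation}

We write $\langle X,Y\rangle=\tr(X^TY)$, use $\|\cdot\|$ for the Euclidean norm of a vector, and use $\preceq$ for the positive semidefinite order. Lists of singular values are continued by zeros. We also write $\calV_r(\sigma)$ for the value of~\eqref{eq:V} on a list $\sigma$. This quantity is nonincreasing in $r$, nondecreasing in each singular value, and homogeneous of degree $4p$. When $r$ is fixed, we abbreviate
\[
\tau=\tau_r,\qquad\beta=\beta_r,\qquad\lambda_i=\sigma_i^2,\qquad\mu_i=\min\{\lambda_i,\tau^2\}.
\]
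Thus $\calV_r=\frac1r\sum_i\lambda_i^{2p-1}\mu_i+\beta^{4p}$. Directly from the definitions,
\begin{equation}\label{eq:basic}
\frac1r\sum_i\mu_i\le2\tau^2,\qquad\beta^4\le\lambda_{r+1}\tau^2.
\end{equation}
The total variation distance between the laws of $X$ and $Y$ is $\TV(X,Y)\in[0,1]$. It does not increase when the same random map is applied to both.

The Wishart law $\mathcal W_d(\nu)$ is the law of $X^TX$ for a standard Gaussian $X\in\R^{\nu\times d}$. For $\nu\ge d$, its density on the positive definite cone is proportional to $\det(W)^{(\nu-d-1)/2}e^{-\tr W/2}$. We use the inverse moments~\cite{vonRosen}
\begin{equation}\label{eq:invW}
\E[W^{-1}]=\frac{I}{\nu-d-1},\qquad
\E\big[(W^{-1})_{12}^2\big]=\frac1{(\nu-d)(\nu-d-1)(\nu-d-3)},
\end{equation}
which hold for $\nu>d+1$ and $\nu>d+3$, respectively. We also need the following approximation result.

\begin{lemma}[Jiang and Ma~\cite{JM}]\label{lem:haar}
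Let $G$ be $\sqrt N$ times the upper left $n\times k$ block of a Haar orthogonal $N\times N$ matrix. The total variation distance between $G$ and a standard Gaussian $n\times k$ matrix tends to zero whenever $nk/N\to0$.
\end{lemma}

\section{Matching bounds for single-pass estimators}\label{sec:bounds}

We state the results in Section~\ref{sec:main} and prove them in Section~\ref{sec:proofs}.

\subsection{Main results}\label{sec:main}

We begin with the lower bound.

\begin{theorem}\label{thm:lower}
There is an absolute integer constant $C_0$ with the following property. Let $p,k\ge1$, let $r=C_0k$, and let $\sigma_1\ge\dots\ge\sigma_n\ge0$. There is a list $\sigma'$, depending only on $\sigma$, $p$, and $k$, such that:
\begin{enumerate}
\item[(a)] Either $\sigma_i\le\sigma_i'\le(1+\frac1{8p})\sigma_i$ for all $i$, or $\sigma'$ is obtained by appending the single value $\beta_r$ to $\sigma$. In both cases $\calV_{r+1}(\sigma')\le2\calV_r(\sigma)$.
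\item[(b)] Let $N\ge C_0nk$. For every single-pass algorithm that uses at most $k$ products with $A$ and at most $k$ with $A^T$, there is a matrix $A\in\R^{N\times N}$, with singular values $\sigma$ or $\sigma'$ padded with zeros, on which its output $\hat\eta$ satisfies
\[
\mathbb P\Big(\big|\hat\eta-\|A\|_{2p}^{2p}\big|\ge\tfrac14\calV_r(\sigma)^{1/2}\Big)\ge\frac13.
\]
In particular, its mean squared error on $A$ is at least $\calV_r(\sigma)/48$.
\end{enumerate}
\end{theorem}

The next theorem shows that the same quantity is attainable, with no knowledge of the spectrum and no condition on the size of the matrix.

\begin{theorem}\label{thm:upper}
For every real matrix $A$ and all $p,r,s\ge1$, Algorithm~\ref{alg:main} uses $p(12r+14+s)$ products, satisfies $\E[\est]=\|A\|_{2p}^{2p}$, and has
\[
\var(\est)\le\Big[\Big(1+\frac{144\,r}{s}\Big)^p-1\Big]\calV_r(A).
\]
The choice $s=288pr$ gives variance at most $\calV_r(A)$ with $\calO(p^2r)$ products. The choice $s=r$ gives variance at most $145^p\,\calV_r(A)$ with at most $27pr$ products.
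\end{theorem}

By part (a) of Theorem~\ref{thm:lower}, Algorithm~\ref{alg:main} with rank parameter $r+1$ and $\calO(p^2r)$ products has variance at most $\calV_r(\sigma)/100$ on both spectra in the lower bound. The number of products needed for this accuracy on the pair is therefore determined up to a factor $\calO(p^2)$.

We now locate the range of sketch sizes in which $\KV$ is already optimal.

\begin{corollary}\label{cor:KV}
Let $k\ge p$ and $r=C_0k$, and suppose that the stable rank $\sum_i\sigma_i^2/\sigma_1^2$ is at least $2r$. With a Gaussian sketch of $k$ columns,
\[
\var(\KV)\le C_p\,\calV_r(\sigma)
\]
on every matrix whose singular values are $\sigma$ or the list $\sigma'$ of Theorem~\ref{thm:lower}, padded with zeros. Here $C_p$ depends only on $p$.
\end{corollary}

In this range, Theorem~\ref{thm:lower} shows that transposed products, other test matrices, and biased estimators can gain at most a factor depending on $p$. For larger sketches the gain can be much greater.

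\begin{corollary}\label{cor:decay}
Fix $p\ge1$ and $\alpha>0$. Let $e_k$ be the smallest worst-case mean squared error of a single-pass algorithm with $k$ products, over real matrices of arbitrary size with $\sigma_i\le i^{-\alpha}$ for all $i$. For $k\ge27p$, with constants depending on $p$ and $\alpha$,
\[
e_k\asymp\begin{cases}k^{-1-2\alpha}&\text{if }\alpha>1/2,\\ k^{-1}&\text{if }1/4<\alpha\le1/2.\end{cases}
\]
If $\alpha\le1/4$, then $e_k$ is bounded away from zero.
\end{corollary}

\begin{remark}[A comparison with~\eqref{eq:CC}]
Replacing each minimum in~\eqref{eq:V} by $\tau_r^2$ gives
\[
\calV_r(A)\le\frac{\|A\|_{4p-2}^{4p-2}\,\|A-A_r\|_F^2}{r^2}+\frac{\|A-A_r\|_4^{4p}}{r^p}.
\]
Both terms vanish with the tail of $A$, whereas~\eqref{eq:CC} does not. The first term is at most $\tau_r^2\|A\|_{4p-2}^{4p-2}/r$, which improves on $\|A\|_{4p}^{4p}/r$ by a factor of order $\tau_r^2/\sigma_1^2$ when the Schatten norms of $A$ are comparable to $\sigma_1$.
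\end{remark}

\begin{remark}[Computational cost]
Each $S_h$ is available as a product of two matrices with inner dimension $\calO(r+s)$, and need not be formed. For $r\le s\le\min\{m,n\}$, the work after sketching is $\calO(p(m+n)s^2)$ operations.
\end{remark}

\subsection{Proofs of the main results}\label{sec:proofs}

Sections~\ref{sec:gram} and~\ref{sec:product} prove the upper bound. Section~\ref{sec:reduction} reduces an arbitrary single-pass algorithm to three $k\times k$ matrices. Section~\ref{sec:noise} shows that the tail of the spectrum adds independent Wishart noise to these matrices, and Section~\ref{sec:hidden} finds two changes of the spectrum that this noise conceals. Section~\ref{sec:finish} completes the proofs.

\subsubsection{The error of one factor}\label{sec:gram}

Since the test matrices in Algorithm~\ref{alg:main} are Gaussian, we may assume in this section and the next that $A$ is a rectangular diagonal matrix. Write $\Lambda=A^TA=\diag(\lambda)$. The first lemma is a directional version of the usual error bounds for randomized low-rank approximation, and follows the arguments of~\cite{HMT,TYUC}.

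\begin{lemma}\label{lem:residual}
If $B$ is one of the matrices $B_i$ in Algorithm~\ref{alg:main} and $R=A-B$, then $\E[R^TR]\preceq2\diag(\mu)$.
\end{lemma}

\begin{proof}
Let $R_0=(I-QQ^T)A$. Changing the sign of any row of $\Omega$ preserves its law, so $\E[R_0^TR_0]$ is diagonal. The norm $\|R_0e_i\|$ is the distance from $Ae_i$ to the range of $A\Omega$, and is at most $\sigma_i$.

For a second bound, let $J$ consist of $i$ and the indices at most $\min\{r,n\}$. Let $w$ be the vector of least norm such that $\Omega w$ agrees with $e_i$ on $J$. It depends only on the rows of $\Omega$ in $J$. Since $|J|\le r+1$, \eqref{eq:invW} gives $\E\|w\|^2=1/(2r+1-|J|)\le1/r$. Hence
\[
\E\|R_0e_i\|^2\le\E\|A(e_i-\Omega w)\|^2=\E\|w\|^2\sum_{j\notin J}\sigma_j^2\le\tau^2.
\]
This proves $\E[R_0^TR_0]\preceq\diag(\mu)$.

Now condition on $\Omega$, and let $q\le2r+2$ be the number of columns of $Q$. We have $R=R_0-Q(\Phi^TQ)^\dagger\Phi^TR_0$. Since $Q^TR_0=0$, the two terms have orthogonal ranges, and $\Phi^TQ$ is independent of $\Phi^TR_0$. For every vector $x$, \eqref{eq:invW} therefore gives
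\[
\E_\Phi\|Rx\|^2=\Big(1+\frac q{4r+4-q}\Big)\|R_0x\|^2\le2\|R_0x\|^2.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:cov}
Let $V=\frac{24}s(\lambda\mu^T+\mu\lambda^T)$. Then $\E[S_h]=\Lambda$ and, for every $X\in\R^{n\times n}$,
\[
\E\langle S_h-\Lambda,X\rangle^2\le\sum_{i,j}V_{ij}X_{ij}^2.
\]
\end{lemma}

\begin{proof}
The matrix $\Gamma=\Psi\Psi^T/s-I$ is centered, and $\E\langle\Gamma,M\rangle^2\le\frac2s\|M\|_F^2$ for every fixed $M$. We have $S_h-\Lambda=A^T\Gamma A-B_1^T\Gamma B_2$, which proves the first claim. With $R_i=A-B_i$, we also have $\langle S_h-\Lambda,X\rangle=\langle\Gamma,M\rangle$, where
\[
M=AXA^T-B_1XB_2^T=R_1XA^T+AXR_2^T-R_1XR_2^T.
\]
Apply Lemma~\ref{lem:residual} to each term, using the independence of $R_1$ and $R_2$ for the last one. This gives
\[
\E\|M\|_F^2\le3\sum_{i,j}(2\mu_i\lambda_j+2\lambda_i\mu_j+4\mu_i\mu_j)X_{ij}^2
\le12\sum_{i,j}(\mu_i\lambda_j+\lambda_i\mu_j)X_{ij}^2,
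\]
because $\mu_i\le\lambda_i$. Multiplying by $2/s$ finishes the proof.
\end{proof}

\subsubsection{The variance of the product}\label{sec:product}

\begin{lemma}\label{lem:product}
The estimator $\est$ is unbiased, and $\var(\est)\le\tr\big((\Lambda^2+V)^p\big)-\tr(\Lambda^{2p})$.
\end{lemma}

\begin{proof}
Unbiasedness follows from the independence of the $S_h$. Let $T_1,\dots,T_p$ be independent matrices with independent Gaussian entries of means $\Lambda_{ij}$ and variances $V_{ij}$. The trace of a product is linear in each factor. By Lemma~\ref{lem:cov}, replacing $S_h$ by $T_h$, for one $h$ at a time, preserves the mean of the trace and does not decrease its second moment. With cyclic indices, the final second moment is
\[
\sum_{t,t'\in\{1,\dots,n\}^p}\ \prod_{h=1}^p\E\big[(T_h)_{t_ht_{h+1}}(T_h)_{t'_ht'_{h+1}}\big].
\]
The terms with $t=t'$ add up to $\tr((\Lambda^2+V)^p)$. If $t_h\ne t_h'$, then the $h$-th factor vanishes unless $t_{h+1}=t_h$ and $t'_{h+1}=t'_h$. By induction around the cycle, a term with $t\ne t'$ vanishes unless both sequences are constant. These terms add up to $(\tr\Lambda^p)^2-\tr(\Lambda^{2p})$. Subtracting the squared mean gives the result.
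\end{proof}

If $\tau=0$, then $V=0$ and the estimator is exact. Assume that $\tau>0$, and set
\[
\zeta=\calV_r^{1/(2p)},\qquad\phi(e)=\frac1r\sum_i\lambda_i^{2e-1}\mu_i .
\]

\begin{lemma}\label{lem:moments}
For real $e\in[1,p]$ we have $\phi(e)\le2\zeta^{2e}$. For positive integers $e,e'$ with $e+e'\le p$,
\[
\Big(\frac1r\sum_i\lambda_i^{2e}\Big)\Big(\frac1r\sum_i\lambda_i^{2e'-2}\mu_i^2\Big)\le8\zeta^{2e+2e'}.
\]
\end{lemma}

\begin{proof}
By definition, $\phi(p)\le\zeta^{2p}$. The indices $i>r$ contribute at most $\beta^4\le\zeta^2$ to $\phi(1)$. By Jensen's inequality, the others contribute at most
\[
\Big(\frac1r\sum_{i\le r}\lambda_i^p\mu_i^p\Big)^{1/p}\le\phi(p)^{1/p}\le\zeta^2.
\]
Thus $\phi(1)\le2\zeta^2$, and the first claim follows from the log-convexity of $\phi$.

Since $\lambda_i\le\mu_i(1+\lambda_i/\tau^2)$, the first factor in the second claim is at most
\[
\phi(e)+\phi(e+\tfrac12)/\tau^2\le4\zeta^{2e}\max\{1,\zeta/\tau^2\}.
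\]
The second factor is at most $\phi(e')\le2\zeta^{2e'}$. If $e'\ge2$, it is also at most $\tau^2\phi(e'-\frac12)\le2\tau^2\zeta^{2e'-1}$. If $e'=1$, then by~\eqref{eq:basic} it is at most $2\min\{\zeta^2,\tau^4\}\le2\tau^2\zeta$. In either case it is at most $2\zeta^{2e'}\min\{1,\tau^2/\zeta\}$. Multiplying the two bounds proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Expand the bound of Lemma~\ref{lem:product}. For each $j\ge1$ there are $\binom pj$ terms containing $j$ copies of $V$. Each has the form
\[
\tr\big(V\Lambda^{2e_1-2}\cdots V\Lambda^{2e_j-2}\big),\qquad e_a\ge1,\qquad e_1+\dots+e_j=p.
\]
Substituting the two rank-one summands of $V$ writes this trace as $(24r/s)^j$ times a sum of $2^j$ products. The $a$-th factor of such a product is one of
\[
\phi(e_a),\qquad\frac1r\sum_i\lambda_i^{2e_a},\qquad\frac1r\sum_i\lambda_i^{2e_a-2}\mu_i^2.
\]
Each copy of $V$ supplies one vector $\lambda$ and one vector $\mu$, so the last two types occur equally often. Pairing them and applying Lemma~\ref{lem:moments} bounds each product by $3^j\zeta^{2p}$. Therefore
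\[
\var(\est)\le\sum_{j=1}^p\binom pj\Big(\frac{144\,r}s\Big)^j\calV_r,
\]
which is the stated bound. The number of products can be read from the algorithm.
\end{proof}

\subsubsection{Reducing a single pass to three small matrices}\label{sec:reduction}

For a finite list $\sigma$ and independent $g_i,h_i\sim N(0,I_k)$, define the triple
\begin{equation}\label{eq:D}
\calD(\sigma)=\sum_i\big(\sigma_i^2g_ig_i^T,\ \sigma_i^2h_ih_i^T,\ \sigma_ig_ih_i^T\big).
\end{equation}
Equivalently, $\calD(\sigma)=(G^T\Sigma^2G,\,H^T\Sigma^2H,\,G^T\Sigma H)$, where $\Sigma=\diag(\sigma)$ and $G,H$ are independent standard Gaussian matrices with $k$ columns. Let $A_\sigma\in\R^{N\times N}$ have singular values $\sigma$, padded with zeros, and independent Haar distributed left and right singular vectors. The next reduction uses rotational invariance in the manner of~\cite{LNW}.

\begin{lemma}\label{lem:reduction}
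There is an absolute constant $C_1\ge2$ with the following property. Let $\sigma,\sigma'$ have length at most $n$, and let $N\ge C_1nk$. For any single-pass algorithm with at most $k$ products on each side, the outputs on $A_\sigma$ and $A_{\sigma'}$ are within total variation distance $\TV(\calD(\sigma),\calD(\sigma'))+\frac1{12}$.
\end{lemma}

\begin{proof}
Condition on the test matrices. By invariance of the law of $A_\sigma$, we may assume that their columns lie in the span of the first $k$ coordinate vectors. The algorithm then sees at most the blocks $A_{11}\in\R^{k\times k}$, $A_{12}$, and $A_{21}$ of the input.

The law of the input is also invariant under independent rotations of its last $N-k$ rows and its last $N-k$ columns. Hence the conditional law of these three blocks, given $A_{11}$, $A_{21}^TA_{21}$, and $A_{12}A_{12}^T$, does not depend on the spectrum. The latter matrices carry the same information as
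\[
N\big(A_{11}^TA_{11}+A_{21}^TA_{21},\ A_{11}A_{11}^T+A_{12}A_{12}^T,\ A_{11}^T\big).
\]
This triple equals $(G^T\Sigma^2G,\,H^T\Sigma^2H,\,G^T\Sigma H)$, where $G$ and $H$ are $\sqrt N$ times $n\times k$ blocks of independent Haar matrices. By Lemma~\ref{lem:haar}, for large $C_1$ each of $G$ and $H$ is within distance $1/48$ of a Gaussian matrix. Making this replacement for both spectra costs at most $4/48$.
\end{proof}

The first two components of~\eqref{eq:D} describe the two sketches separately. Each alone determines a leading singular value only to relative accuracy of order $k^{-1/2}$. Higher accuracy has to come from comparing them with the third component. We must therefore show that the tail makes the third component noisy \emph{even when the first two are known}.

\subsubsection{Wishart noise in the tail}\label{sec:noise}

Put $d=2k$. For a symmetric $d\times d$ matrix $W$ partitioned into $k\times k$ blocks, write
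\[
\mathcal L_{a,c}(W)=(aW_{11},\,aW_{22},\,cW_{12}).
\]
The following lemma extracts an exact Wishart summand from any block of singular values, whether or not they are close to one another.

\begin{lemma}\label{lem:extract}
Let $q>4k$ and $\xi_1\ge\dots\ge\xi_{3q}>0$. Suppose that $a,c>0$ satisfy
\begin{equation}\label{eq:admissible}
c\le\tfrac12\xi_{3q},\qquad c\,\xi_{2q+1}\le a\le\tfrac12\xi_{2q+1}^2.
\end{equation}
Then $\calD(\xi)$ has the law of $\mathcal R+\mathcal L_{a,c}(W)$, where $W\sim\mathcal W_d(q-4k)$ is independent of the random triple $\mathcal R$.
\end{lemma}

\begin{proof}
Let $\Sigma=\diag(\xi)$. Define $E,F\in\R^{3q\times q}$ by their columns
\[
Ee_j=x_je_{2q+j}+y_je_j,\qquad Fe_j=x_je_{2q+j}+z_je_{q+j},
\]
where
\[
x_j^2=\frac c{\xi_{2q+j}},\qquad y_j^2=\frac{a-c\xi_{2q+j}}{\xi_j^2},\qquad z_j^2=\frac{a-c\xi_{2q+j}}{\xi_{q+j}^2}.
\]
By~\eqref{eq:admissible}, these three numbers lie in $[0,1/2]$. The columns of $E$ have disjoint supports and norm at most one, so $EE^T\preceq I$. Likewise $FF^T\preceq I$. By construction,
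\[
E^T\Sigma^2E=F^T\Sigma^2F=aI,\qquad E^T\Sigma F=cI.
\]

We can thus write $G=G_0+EZ_1$ and $H=H_0+FZ_2$, where the four matrices $G_0,H_0,Z_1,Z_2$ are independent and Gaussian, and $Z_1,Z_2\in\R^{q\times k}$ are standard. Expand $\calD(\xi)$ in $Z=[Z_1\ Z_2]$. The quadratic part is $\mathcal L_{a,c}(Z^TZ)$. The linear part involves only inner products of the columns of $Z$ with the $4k$ columns of
\[
E^T\Sigma^2G_0,\qquad F^T\Sigma^2H_0,\qquad E^T\Sigma H_0,\qquad F^T\Sigma G_0.
\]
Given $G_0$ and $H_0$, let $\Pi$ be the orthogonal projector onto a subspace of dimension $4k$ that contains these columns. Then $W=Z^T(I-\Pi)Z$ has law $\mathcal W_d(q-4k)$ and is independent of $(G_0,H_0,\Pi Z)$. The remainder $\calD(\xi)-\mathcal L_{a,c}(W)$ is a function of $(G_0,H_0,\Pi Z)$.
\end{proof}

We next describe two changes that Wishart noise conceals. The first is a shift of the off-diagonal block.

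\begin{lemma}\label{lem:shift}
Let $W_j\sim\mathcal W_d(\nu_j)$ be finitely many independent matrices with $\nu_j>d+3$. Let $W_j'$ be obtained by adding a fixed matrix $D_j\in\R^{k\times k}$ to the upper right block of $W_j$, and $D_j^T$ to the lower left block. Then
\[
\TV\big((W_j)_j,(W_j')_j\big)\le\frac12\Big(\sum_j\frac{\|D_j\|_F^2}{\nu_j-d-3}\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
Since $\nu_j>d+3$, the joint density, extended by zero, is continuously differentiable. Integrate its derivative along the shift. This bounds the total variation distance by $\frac12\E|U|$, where $U$ is the derivative of the log-density in the direction of the shift:
\[
U=\sum_j(\nu_j-d-1)\sum_{a,b=1}^k(D_j)_{ab}\,(W_j^{-1})_{a,k+b}.
\]
The law of $W_j$ is invariant under conjugation by signed permutation matrices. The entries $(W_j^{-1})_{a,k+b}$ are therefore centered, uncorrelated, and identically distributed. By~\eqref{eq:invW},
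\[
\E[U^2]=\sum_j\frac{(\nu_j-d-1)\|D_j\|_F^2}{(\nu_j-d)(\nu_j-d-3)}\le\sum_j\frac{\|D_j\|_F^2}{\nu_j-d-3}.\qedhere
\]
\end{proof}

The second change is a rank-one term with a common random direction. We use the second moment method with a truncated prior, as is customary for spiked models; see, for instance,~\cite{PWBM}.

\begin{lemma}\label{lem:spike}
There is an absolute constant $\varepsilon_0>0$ with the following property. Let $W_j\sim\mathcal W_d(\nu_j)$, for finitely many $j$, and $z\sim N(0,I_d)$ be independent. Suppose that $\nu_j\ge2d$, $\alpha_j\ge0$, and
\[
\sum_j\frac d{\nu_j}\le\varepsilon_0,\qquad\sum_j\frac{d\,\alpha_j^2}{\nu_j}\le\varepsilon_0.
\]
Then $\TV\big((W_j)_j,(W_j+\alpha_jzz^T)_j\big)\le1/4$.
\end{lemma}

\begin{proof}
Fix $\nu\ge2d$. Let $w$ be the density of $\mathcal W_d(\nu+1)$. For $f\in\R^d$, let $w_f$ be the density of $W+ff^T$ with $W\sim\mathcal W_d(\nu)$. We first prove that
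\begin{equation}\label{eq:pair}
\int\frac{w_fw_{f'}}w\le\exp\Big(\frac{d+(f^Tf')^2}\nu\Big)\qquad\text{for all }f,f'\in\R^d.
\end{equation}

Let $X\in\R^{(\nu+1)\times d}$ be standard Gaussian, and let $u,u'$ be uniform unit vectors in $\R^{\nu+1}$, all independent. Let $\varphi$ be the standard Gaussian density on $\R^d$. The pair $(X^TX,X^Tu)$ has density $w_f(W)\varphi(f)$. Given $X$, the vectors $X^Tu$ and $X^Tu'$ are independent, and their common law depends only on $X^TX$. Their unconditional joint density is therefore $\varphi(f)\varphi(f')\int w_fw_{f'}/w$. On the other hand, given $\rho=u^Tu'$, they are standard Gaussian vectors with cross-covariance $\rho I$. Comparing the two descriptions gives, for almost all $(f,f')$,
\[
\int\frac{w_fw_{f'}}w=\E_\rho\Big[(1-\rho^2)^{-d/2}\exp\Big(\frac{2\rho\,f^Tf'-\rho^2(\|f\|^2+\|f'\|^2)}{2(1-\rho^2)}\Big)\Big].
\]
Since $\rho$ is symmetric, we may replace $f^Tf'$ by $t=|f^Tf'|$. As $\|f\|^2+\|f'\|^2\ge2t$, the exponent is then at most $\rho t/(1+\rho)\le\rho t$.

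One coordinate of a uniform unit vector in $\R^\ell$ has density $\kappa_\ell(1-\rho^2)^{(\ell-3)/2}$, with $\kappa_\ell/\kappa_{\ell-2}=1+1/(\ell-3)$. Its moment generating function is at most $e^{t^2/(2\ell)}$. The factor $(1-\rho^2)^{-d/2}$ lowers $\ell$ from $\nu+1$ to $\nu+1-d$. Hence
\[
\int\frac{w_fw_{f'}}w\le\frac{\kappa_{\nu+1}}{\kappa_{\nu+1-d}}\exp\Big(\frac{t^2}{2(\nu+1-d)}\Big)
\le\exp\Big(\frac{d+t^2}{2(\nu-d)}\Big).
\]
This proves~\eqref{eq:pair} almost everywhere, because $\nu\ge2d$. Since $w_f(W)$ is continuous in $f$, Fatou's lemma extends it to all $f,f'$.

Let $P$ be the product of the laws $\mathcal W_d(\nu_j+1)$. Let $P_0$ be the law of $(W_j)_j$, and let $P_1$ be the law of $(W_j+\alpha_jzz^T)_j$ conditioned on $\|z\|^2\le20d$. This event has probability at least $19/20$. Taking $f=f'=0$ in~\eqref{eq:pair} gives $1+\chi^2(P_0\|P)\le e^{\varepsilon_0}$. For independent $z,z'$ with the conditioned law, \eqref{eq:pair} gives
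\[
1+\chi^2(P_1\|P)\le e^{\varepsilon_0}\,\E\exp\big(\varepsilon_0(z^Tz')^2/d\big)
\le e^{\varepsilon_0}\Big(1+\tfrac{20}{19}\big[(1-40\varepsilon_0)^{-1/2}-1\big]\Big).
\]
For the last step, we applied the bound $20/19$ on the conditioned density of $z'$ to the nonnegative function $\exp(\cdot)-1$, and then evaluated the Gaussian integral in $z'$. Since $\TV\le\frac12\sqrt{\chi^2}$, the distance in the statement is at most $1/20+\calO(\sqrt{\varepsilon_0})$. This is at most $1/4$ for small $\varepsilon_0$.
\end{proof}

\subsubsection{Two undetectable changes of the spectrum}\label{sec:hidden}

From now on, $C_0$ is a multiple of $6$ that is at least $\max\{108,\,96/\varepsilon_0,\,2C_1\}$, and $r=C_0k$. We assume that $\tau>0$. For $j\ge0$, consider the block of indices $2^{j-1}r<i\le2^jr$. It has size $3q_j$ and smallest singular value $t_j$, where
\[
q_j=2^jr/6,\qquad t_j=\sigma_{2^jr}.
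\]
We use only the finitely many blocks with $t_j>0$. Set $\nu_j=q_j-4k$. Since $q_j\ge18k$, we have
\begin{equation}\label{eq:dof}
\nu_j\ge\nu_j-d-3\ge q_j/2\ge2d.
\end{equation}
The singular values with $2^jr<i\le2^{j+1}r$ are at most $t_j$, so
\begin{equation}\label{eq:condense}
\sum_jq_jt_j^2\ge\frac{r\tau^2}6,\qquad\sum_jq_jt_j^4\ge\frac{r\beta^4}6.
\end{equation}
Suppose that $(a_j,c_j)$ satisfies~\eqref{eq:admissible} for the $j$-th block. Applying Lemma~\ref{lem:extract} to every block represents the contribution of the indices $i>r/2$ to $\calD(\sigma)$ as
\begin{equation}\label{eq:tail}
\mathcal R+\sum_j\mathcal L_{a_j,c_j}(W_j),\qquad W_j\sim\mathcal W_d(\nu_j),
\end{equation}
where $\mathcal R$ and the $W_j$ are independent.

\begin{lemma}\label{lem:perturb}
Let $\sigma_i'=\sigma_i+\delta_i$, where $\delta_i\ge0$ for $i\le r/2$ and $\delta_i=0$ otherwise. Then
\[
\TV(\calD(\sigma),\calD(\sigma'))\le2\Big(k\sum_{i\le r/2}\frac{\delta_i^2}{\mu_i}\Big)^{1/2}.
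\]
\end{lemma}

\begin{proof}
For $i\le r/2$, put $x_i=\sigma_ig_i$ and $y_i=\sigma_ih_i$. The $i$-th term of~\eqref{eq:D} is then $(x_ix_i^T,\,y_iy_i^T,\,x_iy_i^T/\sigma_i)$. Let $\calD^*$ be obtained from $\calD(\sigma)$ by changing these denominators to $\sigma_i'$, while keeping $x_i$ and $y_i$.

The triples $\calD^*$ and $\calD(\sigma')$ are the same function of Gaussian vectors whose variances are $\sigma_i^2$ and $(\sigma_i')^2$, respectively. With $v=\log(\sigma_i'/\sigma_i)$, the Kullback--Leibler divergence for one coordinate is $v+\frac12(e^{-2v}-1)\le v^2\le\delta_i^2/\sigma_i^2$. There are $2k$ coordinates for each $i$, so Pinsker's inequality gives
\begin{equation}\label{eq:hybrid1}
\TV(\calD^*,\calD(\sigma'))\le\Big(k\sum_{i\le r/2}\delta_i^2/\sigma_i^2\Big)^{1/2}.
\end{equation}

Next, $\calD^*=\calD(\sigma)+(0,0,D)$, where
\[
D=-\sum_{i\le r/2}\frac{\sigma_i\delta_i}{\sigma_i'}\,g_ih_i^T,\qquad\E\|D\|_F^2\le k^2\|\delta\|^2.
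\]
Condition on $g_i,h_i$ for $i\le r/2$. Use~\eqref{eq:tail} with $c_j=t_j/2$ and with $a_j$ equal to the upper limit in~\eqref{eq:admissible}. Let $T=\sum_jc_j^2q_j$, which is at least $r\tau^2/24$ by~\eqref{eq:condense}. As in the proof of Stam's inequality~\cite{Stam}, we divide the shift among the noise terms in proportion to their variances: set $D_j=c_jq_jD/T$. Then $\sum_jc_jD_j=D$. By Lemma~\ref{lem:shift} and~\eqref{eq:dof}, the conditional distance between $\calD(\sigma)$ and $\calD^*$ is at most
\[
\frac12\Big(\frac{2\|D\|_F^2}T\Big)^{1/2}\le\frac{\|D\|_F}\tau\sqrt{\frac{12}r}.
\]
Averaging and using $r\ge108k$ gives $\TV(\calD(\sigma),\calD^*)\le\sqrt k\,\|\delta\|/(3\tau)$. Adding this to~\eqref{eq:hybrid1} proves the lemma.
\end{proof}

\begin{lemma}\label{lem:append}
If $\beta\ge\sigma_{r/2}$ and $\sigma'$ is obtained by appending $\beta$ to $\sigma$, then $\TV(\calD(\sigma),\calD(\sigma'))\le1/4$.
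\end{lemma}

\begin{proof}
Use~\eqref{eq:tail} with $a_j=t_j^2/2$ and $c_j=a_j/\beta$. All singular values in the blocks are at most $\beta$, so~\eqref{eq:admissible} holds. Let $T=\sum_ja_j^2q_j$, which is at least $r\beta^4/24$ by~\eqref{eq:condense}. Set $\alpha_j=\beta^2a_jq_j/T$, so that $\sum_ja_j\alpha_j=\beta^2$. If $z$ is formed by stacking independent $g,h\sim N(0,I_k)$, then
\[
\sum_j\mathcal L_{a_j,c_j}(\alpha_jzz^T)=(\beta^2gg^T,\ \beta^2hh^T,\ \beta gh^T).
\]
Thus replacing each $W_j$ by $W_j+\alpha_jzz^T$ turns $\calD(\sigma)$ into $\calD(\sigma')$. By~\eqref{eq:dof},
\[
\sum_j\frac d{\nu_j}\le\frac{48k}r\le\varepsilon_0,\qquad
\sum_j\frac{d\,\alpha_j^2}{\nu_j}\le\frac{4k\beta^4}T\le\frac{96k}r\le\varepsilon_0.
\]
Lemma~\ref{lem:spike} now applies.
\end{proof}

\subsubsection{The lower bound and its consequences}\label{sec:finish}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
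If $\tau=0$, then $\calV_r=0$ and we may take $\sigma'=\sigma$. Assume that $\tau>0$, and set
\[
L=\frac1r\sum_{i\le r/2}\lambda_i^{2p-1}\mu_i.
\]
The terms of this sum are nonincreasing. Hence the indices $i\le r$ contribute at most $2L$ to $\calV_r$, and $\lambda_r^{2p-1}\mu_r\le\lambda_{r/2}^{2p-1}\mu_{r/2}\le2L$. If $p=1$, the indices $i>r$ contribute at most $\beta^4$ to the sum in~\eqref{eq:V}. If $p\ge2$, they contribute at most
\[
\lambda_r^{2p-3}\mu_r\beta^4\le\max\{\lambda_r^{2p-1}\mu_r,\ \beta^{4p}\},
\]
as one sees by comparing $\lambda_r$ with $\beta^2$. Therefore
\begin{equation}\label{eq:split}
\calV_r\le3\max\{2L,\beta^{4p}\}.
\end{equation}
We choose $\sigma'$ according to which term is larger, and write $\Delta=\sum_i(\sigma_i')^{2p}-\sum_i\sigma_i^{2p}$.
\begin{itemize}
\item {\bf Case $\beta^{4p}\le2L$.} Apply Lemma~\ref{lem:perturb} with
\[
\delta_i=\frac{\sigma_i^{2p-1}\mu_i}{8p\sqrt{krL}},\qquad i\le r/2.
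\]
Then $k\sum_i\delta_i^2/\mu_i=(8p)^{-2}$. It follows that $\TV(\calD(\sigma),\calD(\sigma'))\le1/4$ and $\delta_i\le\sigma_i/(8p)$. Monotonicity and homogeneity give $\calV_{r+1}(\sigma')\le e^{1/2}\calV_r(\sigma)$. By convexity and~\eqref{eq:split},
\[
\Delta\ge2p\sum_i\sigma_i^{2p-1}\delta_i=\frac14\sqrt{\frac{rL}k}\ge\sqrt{6L}\ge\calV_r^{1/2}.
\]

\item {\bf Case $\beta^{4p}>2L$.} Here $\beta\ge\sigma_{r/2}$. Otherwise~\eqref{eq:basic} would give $\beta^4\le\lambda_{r/2}\mu_{r/2}$, and hence $\beta^{4p}\le\lambda_{r/2}^{2p-1}\mu_{r/2}\le2L$. Append $\beta$ to $\sigma$. Lemma~\ref{lem:append} gives $\TV(\calD(\sigma),\calD(\sigma'))\le1/4$, and~\eqref{eq:split} gives $\Delta=\beta^{2p}\ge(\calV_r/3)^{1/2}$. Since $\tau_{r+1}(\sigma')\le\tau$ and $\beta_{r+1}(\sigma')\le\beta$, we have $\calV_{r+1}(\sigma')\le\calV_r(\sigma)+\beta^{4p}\le2\calV_r(\sigma)$.
\end{itemize}
This proves (a), and in both cases $\Delta>\frac12\calV_r^{1/2}$. The lists have length at most $2n$ and $N\ge2C_1nk$. By Lemma~\ref{lem:reduction}, the outputs on $A_\sigma$ and $A_{\sigma'}$ are within total variation distance $1/4+1/12=1/3$. No output is within $\frac14\calV_r^{1/2}$ of both true values, so the two failure probabilities add up to at least $2/3$. One of them is at least $1/3$, and averaging over the singular vectors gives a fixed matrix as in (b).
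\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:KV}]
Divide the bound of~\cite[Theorem 3]{CC} by $\binom kp^2$. The binomial weight of its term with $j$ repeated indices becomes the probability $\pi_j$ that two random $p$-subsets of $\{1,\dots,k\}$ share $j$ elements. Since $\pi_0+\pi_1\le1$ and $\pi_j\le\binom pj(p/k)^j$, that bound implies
\begin{align*}
\var(\KV)&\le C_p\sum_{\ell=1}^p\Big(\frac1k\sum_i\lambda_i^2\Big)^{\ell-1}\Big(\frac1k\sum_i\lambda_i^{2(p-\ell+1)}\Big)\\
&\le pC_p\max\Big\{\frac1k\sum_i\lambda_i^{2p},\ \Big(\frac1k\sum_i\lambda_i^2\Big)^p\Big\},
\end{align*}
where the second step uses log-convexity of the power sums. The assumption on the stable rank gives $\tau\ge\sigma_1$, so $\mu_i=\lambda_i$ for all $i$. By the definition of $\calV_r$ and Lemma~\ref{lem:moments},
\[
\frac1r\sum_i\lambda_i^{2p}\le\calV_r,\qquad\frac1r\sum_i\lambda_i^2\le2\calV_r^{1/p}.
\]
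Either modification in Theorem~\ref{thm:lower}(a) preserves these inequalities up to absolute factors, since $\beta^{4p}\le\calV_r$. The result follows from $r=C_0k$, after enlarging $C_p$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:decay}]
Suppose that $\sigma_i\le i^{-\alpha}$. If $\alpha>1/4$, then $\beta_r^{4p}=\calO(r^{-4p\alpha})$ and $\sum_i\sigma_i^{4p}=\calO(1)$, so $\calV_r=\calO(r^{-1})$. If $\alpha>1/2$, then also $\tau_r^2=\calO(r^{-2\alpha})$ and $\sum_i\sigma_i^{4p-2}=\calO(1)$, so $\calV_r=\calO(r^{-1-2\alpha})$. The upper bounds follow from Theorem~\ref{thm:upper} with $s=r=\lfloor k/(27p)\rfloor$.

For the lower bounds, let $r=C_0k$ and $\sigma_i=\gamma i^{-\alpha}$ for $i\le n$, where $\gamma>0$ is a small constant depending on $\alpha$. The first term in~\eqref{eq:V} gives $\calV_r\ge\gamma^{4p-2}\min\{\gamma^2,\tau_r^2\}/r$. We choose $n$ as follows.
\begin{itemize}
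\item If $\alpha>1/2$, take $n=2r$. Then $\tau_r^2\ge\gamma^2(2r)^{-2\alpha}$.
\item If $1/4<\alpha\le1/2$, take $n$ so large that $\tau_r\ge\gamma$.
\item If $\alpha\le1/4$, take the least $n$ for which $\beta_r\ge\gamma$. Then $\calV_r\ge\gamma^{4p}$.
\end{itemize}
In each case $\calV_r$ is at least of the claimed order, and $\beta_r\le C_\alpha\gamma$. After sorting, the list $\sigma'$ of Theorem~\ref{thm:lower} satisfies $\sigma_1'\le\max\{2\gamma,\beta_r\}$ and $\sigma_i'\le2\sigma_{i-1}$ for $i\ge2$. It therefore satisfies $\sigma_i'\le i^{-\alpha}$ when $\gamma$ is small, and Theorem~\ref{thm:lower} gives the result.
\end{proof}

\section{Examples}\label{sec:examples}

We evaluate~\eqref{eq:V} for three types of spectra considered in~\cite{CC}. Here $p$ and the decay parameter are fixed, and the implied constants depend on them. Optimality is meant in the sense of Theorem~\ref{thm:lower}, with the rank $n$ larger than a constant multiple of $k$.

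\begin{example}[Algebraic decay]
Let $\sigma_i=i^{-\alpha}$ for $i\le n$, with $\alpha>1/2$ and $n\ge2r$. Then $\tau_r^2\asymp r^{-2\alpha}$ and $\calV_r\asymp r^{-1-2\alpha}$. For the exponents $\alpha=1,2,4$ used in~\cite{CC}, the optimal mean squared errors are of order $k^{-3}$, $k^{-5}$, and $k^{-9}$. The leading term in~\eqref{eq:CC} is of order $k^{-1}$ in all three cases.
\end{example}

\begin{example}[Exponential decay]
Let $\sigma_i=\rho^i$ for $i\le n$, with $0<\rho<1$ and $n>r$. Then $\calV_r\asymp\rho^{2r}/r^2$, and the optimal mean squared error is $e^{-\Theta(k)}$ for large $k$. Our bounds do not identify the constant in this exponent.
\end{example}

\begin{example}[No decay]
Let $\sigma_1=\dots=\sigma_n=1$ and $n\ge2r$. Then $\calV_r\asymp(n/r)^p$. For $p\ge2$ and $n\gg r$, this comes from the second term of~\eqref{eq:V}. Corollary~\ref{cor:KV} applies, so $\KV$ is optimal for $p\le k\le n/(2C_0)$. For $p\ge2$, the threshold $k\asymp n^{1-2/p}$ suggested by the bound of~\cite{KV} is thus unchanged by access to $A^T$ in the same pass.
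\end{example}

\section{Discussion}\label{sec:discussion}

For fixed $p$, Theorems~\ref{thm:lower} and~\ref{thm:upper} determine the error of single-pass Schatten norm estimation around every spectrum, up to constant factors in the error and in the number of products. The variance bound of~\cite{CC} is best possible, in this sense, until the sketch size is comparable to the stable rank. Past that point, the singular values above the tail level $\tau_r$ can be estimated more accurately by comparing the two sketches. Lemma~\ref{lem:perturb} shows that the tail prevents any further gain.

The results have some limits. The lower bound requires a matrix size of at least $C_0nk$ for a spectrum of length $n$. It concerns general matrices, and does not apply to algorithms that are promised a positive semidefinite input. The upper bound needs the test matrices and, unless $A$ is symmetric, products with $A^T$. It therefore does not apply to the covariance problem of~\cite{KV}, where only samples are observed. Finally, the constants have not been optimized, and it remains open how much of the factor $p^2$ between the two sketch sizes is necessary.

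\end{document}
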